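# Iterative State- and Control-Dependent Model Predictive Control of Nonholonomic Systems: The Best Contraction Factor for Small Parking Maneuvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative state- and control-dependent model predictive control (iSCD-MPC) factors the dynamics as $A(x,u)x+B(x,u)u$ and refreezes the coefficients along the previous rollout. Refreezing can restore controllability that the linearization lacks, and this paper determines what that costs in convergence. Consider a sampled analytic driftless plant with independent input fields and degree of nonholonomy $w\ge2$, under a terminal equality constraint. Let the state tend to the origin along a ray, and consider fixed points that tend to zero. For almost every ray, the contraction factor of the iteration with relaxation $\theta\in(0,1]$ is asymptotically at least $\max\{1-\theta,\theta w-1\}$, for every analytic factorization, horizon, quadratic cost, and norm. For sufficiently long horizons, this bound is the exact infimum. It is approached by an explicit factorization with stage weightings that depend on the ray. The unrelaxed iteration therefore has best factor $1$ for the nonholonomic integrator and $2$ for the kinematic car, and uniform contraction is achievable if and only if $\theta<2/w$. We also prove a lower bound for analytic plants with nonsingular state Jacobian and uncontrollable linearization, and a nonasymptotic bound for finite terminal penalties under homogeneity assumptions.

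## 1. Introduction

Nonlinear model predictive control requires the solution of a nonconvex program at every sampling instant. One family of methods avoids linearization by writing the dynamics in pseudo-linear form and solving a sequence of linear-quadratic problems, each with coefficients evaluated along the preceding prediction. It includes approximating sequences of Riccati equations [3], quasi-linear-parameter-varying MPC [4], and iSCD-MPC [1, 2].

Hespe and Werner [5] analyze such iterations as Newton-type methods and show that their fixed points are generally suboptimal. The relation to sequential quadratic programming is developed in [6, 7], and root-finding accelerations are studied in [8]. Kamaldar [1, Sec. 6.3] proves that, with a fixed terminal penalty and inactive constraints, the iSCD iteration contracts near the origin with a factor proportional to the norm of the state.

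A principal motivation in [1] is that the refrozen model can be controllable when the linearization is not. For such plants, [1, Secs. 6.7 and 8.3] proposes a terminal equality constraint and simulates a penalized version on the nonholonomic integrator. The contraction result does not cover the equality constraint. Moreover, with a fixed penalty and diagonal weightings, the small fixed point that it provides for a purely vertical offset of that plant is the zero control. This raises a question: *how many Lie brackets can refreezing recover before the iteration ceases to contract?*

A scalar example suggests an answer. To steer $x_{k+1}=x_k+u_k^w$ from $-t$ to $0$ in one step, the iteration is $u\gets t/u^{w-1}$, whose derivative at the fixed point is $1-w$. Scaling eigenvalues of this kind are familiar from homogeneous fixed-point iterations for solitary waves [12]. In several dimensions, however, the factorization is highly nonunique and need not respect any scaling. One might therefore expect to remove the eigenvalue by design.

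The contributions are as follows.

First, we show that no analytic factorization restores uniform contraction. For an analytic plant with nonsingular state Jacobian, suppose that steering from $t\zeta$ requires controls of size at least a constant times $t^{1/w}$, where $w>1$. For almost every such $\zeta$, every finite limit of the iteration Jacobians at fixed points tending to zero has a real eigenvalue at most $1-w$ (Theorem 1).

Second, for the driftless plants described in the abstract and sufficiently long horizons, we determine the best contraction factor exactly (Theorem 2). Relaxation with $\theta<2/w$, together with suitable weightings, gives local convergence to a maneuver whose cost is asymptotically that of a local minimizer.

Third, we show that an obstruction persists for finite terminal penalties (Theorem 3). For homogeneous plants with $w\ge3$, an offset of top weight, and compatible weightings and factorizations, a fixed point that is nonexpansive in the Hessian norm retains a fixed fraction of the cost of applying no control.

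These results differ from the known failures of quadratic costs in nonholonomic MPC and their remedies [9–11], which concern exact minimizers without terminal constraints. Here the optimization problem does park the plant, and the obstruction lies in the iteration. We know of no earlier lower bound on its contraction factor that holds for all analytic factorizations.

Section 2 gives notation, Section 3 formulates the problem, and Section 4 defines the iteration. Section 5 contains the analysis, Section 6 gives examples, and Section 7 concludes.

## 2. Notation

Unless otherwise stated, $\|\cdot\|$ is the Euclidean norm or its induced norm. For $H\succ0$, $\|\cdot\|_H$ denotes the norm $(x^{\rm T}Hx)^{1/2}$ and its induced norm. The $r$th component of $x$ is $x_{(r)}$. For a matrix $M$, let $M^+$ be its pseudoinverse and let $\sigma(M)\triangleq\min_{\|y\|=1}\|M^{\rm T}y\|$. If $M$ has full row rank, then $\|M^+\|=1/\sigma(M)$. Analytic means real analytic, and null sets are taken with respect to Lebesgue measure.

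## 3. Problem Formulation

Consider the plant

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb R^n,\quad u_k\in\mathbb R^m,\quad f(0,0)=0,$$

and let $A_0\triangleq\nabla_xf(0,0)$ and $B_0\triangleq\nabla_uf(0,0)$. We study a single control update and suppress $k$.

Let $\ell\ge2$ be the horizon and let $N\triangleq\ell-1$. Given an anchor $\xi\in\mathbb R^n$ and controls $U=(u_1,\dots,u_N)$, the rollout is $x_1=\xi$, $x_{j+1}=f(x_j,u_j)$. Write $X(\xi,U)\triangleq(x_1,\dots,x_\ell)$ and $E(\xi,U)\triangleq x_\ell$. The cost is

$$J(\xi,U)\triangleq\tfrac12X^{\rm T}\mathcal QX+\tfrac12U^{\rm T}\mathcal RU,$$

where $\mathcal Q\triangleq{\rm diag}(Q_1,\dots,Q_N,P)\succeq0$ and $\mathcal R\triangleq{\rm diag}(R_1,\dots,R_N)\succ0$. The parking problem is

$$\min_U J(\xi,U)\quad\text{subject to}\quad E(\xi,U)=0.\tag{1}$$

The terminal weighting plays no role in (1), so we set $P=0$ until Section 5.6. State and control constraints that contain the origin in their interiors are inactive near the small fixed points of Sections 5.1–5.5 and are omitted.

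## 4. Relaxed iSCD-MPC Iteration

### 4.1 Iterative QP

A *factorization* is a continuously differentiable pair $(A,B)$ satisfying $f(x,u)=A(x,u)x+B(x,u)u$ near the origin. Necessarily, $A(0,0)=A_0$ and $B(0,0)=B_0$.

Freeze $A$ and $B$ along the rollout of $(\xi,U)$. The frozen model maps a control sequence $Z$ to the stacked states $\Phi\xi+\Gamma Z$, where $\Phi$ and $\Gamma$ depend on $(\xi,U)$. Denote their last block rows by $\Phi_\ell$ and $\Gamma_\ell$. Since the factorization is exact,

$$X=\Phi\xi+\Gamma U,\qquad E=\Phi_\ell\xi+\Gamma_\ell U.\tag{2}$$

Define $\mathcal H\triangleq\mathcal R+\Gamma^{\rm T}\mathcal Q\Gamma$ and $g\triangleq\Gamma^{\rm T}\mathcal Q\Phi\xi$. The matrix $\mathcal H_0\triangleq\mathcal H(0,0)$ does not depend on the factorization.

Where $\Gamma_\ell$ has rank $n$, the iSCD map is

$$\mathcal M(\xi,U)\triangleq\arg\min_Z\big\{\tfrac12Z^{\rm T}\mathcal HZ+g^{\rm T}Z:\ \Phi_\ell\xi+\Gamma_\ell Z=0\big\}.$$

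The map $\mathcal M$ and its multiplier $\lambda$ are continuously differentiable. By (2), they are characterized by

$$\mathcal H\mathcal M+g=\Gamma_\ell^{\rm T}\lambda,\qquad \Gamma_\ell(U-\mathcal M)=E.\tag{3}$$

For $\theta\in(0,1]$, the relaxed iteration is the classical averaging [17]

$$U\gets\mathcal M_\theta(\xi,U)\triangleq(1-\theta)U+\theta\mathcal M(\xi,U).$$

The algorithm of [1, 2] corresponds to $\theta=1$. A *fixed point* is a sequence $U$ at which $\Gamma_\ell$ has rank $n$ and $\mathcal M(\xi,U)=U$; Remark 1 addresses the rank condition. Write $T\triangleq\nabla_U\mathcal M$. At a fixed point, $E=0$, and differentiating the second equation in (3) gives

$$\Gamma_\ell(I-T)=\nabla_UE,\qquad \Gamma_\ell\nabla_\xi\mathcal M=-\nabla_\xi E.\tag{4}$$

### 4.2 Contraction Factor for Small Maneuvers

Let $\zeta\ne0$. A *steering sequence along $\zeta$* is a sequence $(t_p,U_p)\to(0,0)$ with $t_p>0$ and $E(t_p\zeta,U_p)=0$. It is a *fixed-point sequence* if each $U_p$ is a fixed point for the anchor $t_p\zeta$. In that case, write $T_p\triangleq T(t_p\zeta,U_p)$. The direction $\zeta$ has *order at least $w$* if $t_p=O(\|U_p\|^w)$ along every steering sequence along $\zeta$.

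Define

$$\gamma_\star(\theta,\zeta)\triangleq\inf\ \liminf_{p\to\infty}\|(1-\theta)I+\theta T_p\|_*,\tag{5}$$

where the infimum is over all analytic factorizations, weightings, induced norms $\|\cdot\|_*$, and fixed-point sequences along $\zeta$. The factorization, weightings, and norm may depend on $\zeta$ but not on $p$. The infimum of the empty set is $\infty$.

If $\mathcal M_\theta(t_p\zeta,\cdot)$ has Lipschitz constant $\gamma$ in a fixed norm on some neighborhood of each $U_p$, however small, then $\gamma\ge\gamma_\star(\theta,\zeta)$.

## 5. Theoretical Analysis

Each result below uses one of the following assumptions.

**(A1)** $f$ is analytic near the origin, and $A_0$ is nonsingular.

**(A2)** (A1) holds with $A_0=I$. In addition, there are local analytic coordinates $z=\phi(x)$, with $\phi(0)=0$, and integers $1\le w_1\le\dots\le w_n=w$, with $w\ge2$, having the following property. Give $z_{(r)}$ weight $w_r$ and each control component weight $1$, and let $\tilde f$ denote $f$ in these coordinates. Then every monomial in the Taylor series of $\tilde f_{(r)}$ has weighted degree at least $w_r$.

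**(A3)** $f$ is the exact zero-order-hold discretization of $\dot x=\sum_{s=1}^mu_{(s)}b_s(x)$. The fields $b_s$ are analytic, are linearly independent at the origin, and have degree of nonholonomy $w\ge2$ there. That is, $w$ is the least integer such that their Lie brackets of length at most $w$ span $\mathbb R^n$ at the origin.

Lemma 4 shows that (A3) implies (A2).

### 5.1 Steering Sequences

This subsection concerns the plant alone. Under (A1), the implicit function theorem provides an analytic map $G$, with $G(0)=0$, such that $E(\xi,U)=0$ is equivalent to $\xi=G(U)$ near the origin. On this set,

$$\nabla_UE=-\nabla_\xi E\,\nabla G,\tag{6}$$

and $\nabla_\xi E$ is close to the nonsingular matrix $A_0^N$.

Call a set or map *definable* if it is definable in the o-minimal structure $\mathbb R_{\rm an}$. This class contains every set described by a first-order formula involving polynomials and analytic functions restricted to compact boxes. We use the following standard facts [14].

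- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set differs from its interior by a null set. A definable map on an open set is continuously differentiable outside a relatively closed null set.
- **(D2)** A definable family of nonempty sets has a definable selection.
- **(D3)** In a definable family of functions of one variable, the number of continuous monotone pieces is uniformly bounded.
- **(D4)** If $(0,y_0)$ is in the closure of a definable set $\mathcal S\subset(0,\infty)\times\mathbb R^q$, then $(t,y(t))\in\mathcal S$ for all small $t>0$, where $y$ is a convergent power series in some root of $t$ and $y(0)=y_0$.

Suppose that a curve $U(t)\to0$ as in (D4) satisfies $G(U(t))=t\zeta$, where $\zeta$ has order at least $w$. Its leading term is $t^\alpha c$ with $c\ne0$, and therefore

$$tU'(t)=\alpha U(t)+o(\|U(t)\|),\qquad 0<\alpha\le1/w.\tag{7}$$

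The first lemma is a Sard-type statement. Its proof follows the bounded-variation approach of tame geometry [13].

**Lemma 1.** Assume (A1). There is a null set $\mathcal N\subset\mathbb R^n$, depending only on $f$ and $\ell$, such that every steering sequence along every $\zeta\notin\mathcal N$ satisfies $\sigma(\nabla G(U_p))/t_p\to\infty$.

*Proof.* Fix a positive integer $c$. For small $t,\delta>0$, let $\mathcal O(t,\delta)$ be the set of $\zeta\in(-1,1)^n$ for which some $U$ satisfies

$$\|U\|\le\delta,\qquad G(U)=t\zeta,\qquad\sigma(\nabla G(U))\le ct.$$

By (D2), choose such a point $\hat U(\zeta,t,\delta)$ definably, and set $\hat U=0$ when $\zeta\notin\mathcal O(t,\delta)$.

By (D1), at almost every point of $\mathcal O(t,\delta)$ we may differentiate to obtain $\nabla G(\hat U)\nabla_\zeta\hat U=tI$. Multiplying on the left by a unit vector attaining $\sigma(\nabla G(\hat U))$ gives $\|\nabla_\zeta\hat U\|\ge1/c$.

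On the other hand, (D3) implies that each component of $\hat U$ has variation $O(\delta)$ on each coordinate line of the cube, uniformly in the line and in $t$. Fubini's theorem thus gives a constant $K$, independent of $t$ and $\delta$, such that

$${\rm vol}\,\mathcal O(t,\delta)\le c\int_{(-1,1)^n}\|\nabla_\zeta\hat U\|\,d\zeta\le K\delta.$$

Let $\mathcal N_c$ be the set of nonzero $\zeta\in(-1,1)^n$ that admit a steering sequence with $\sigma(\nabla G(U_p))\le ct_p$. For $\zeta\in\mathcal N_c$ and each $\delta$, the definable set $\{t:\zeta\in\mathcal O(t,\delta)\}$ accumulates at zero. By (D1), it contains all small $t>0$. Fatou's lemma along $t=1/j$ shows that $\mathcal N_c$ has outer measure at most $K\delta$. Since $\delta$ is arbitrary, $\mathcal N_c$ is null.

Take $\mathcal N$ to be the union of $\{0\}$ and the sets $a\mathcal N_c$ over all positive integers $a$ and $c$. ∎

**Lemma 2.** Assume (A1), and let $\zeta$ have order at least $w$. Along every steering sequence, for all large $p$, there are $\alpha_p\in[0,1/w]$ and $V_p$ such that

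$$\nabla G(U_p)V_p=t_p\zeta,\qquad V_p=\alpha_pU_p+o(\|U_p\|).$$

*Proof.* Fix $\delta>0$. Consider the small pairs $(t,U)$ with $t>0$ and $G(U)=t\zeta$ for which no $\alpha\in[0,1/w]$ and $V$ satisfy $\nabla G(U)V=t\zeta$ and $\|V-\alpha U\|\le\delta\|U\|$. These pairs form a definable set.

If this set accumulated at the origin, then (D4) would give a curve $U(t)$ in it. Differentiating $G(U(t))=t\zeta$ and using (7) shows that $V=tU'(t)$ has both properties for small $t$, which is a contradiction. Since $\delta$ is arbitrary, the result follows. ∎

### 5.2 Lower Bound for Every Factorization

**Theorem 1.** Assume (A1), and let $\zeta\notin\mathcal N$ have order at least $w>1$. Fix any factorization and weightings. Consider a fixed-point sequence along $\zeta$ such that $T_p\to T_\infty$ and $U_p/\|U_p\|\to e$. Then the following statements hold:

(i) $e^{\rm T}\mathcal H_0T_\infty e\le(1-w)\,e^{\rm T}\mathcal H_0e$.

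(ii) If the factorization is analytic, then $e$ is an eigenvector of $T_\infty$ with a real eigenvalue at most $1-w$.

(iii) If $B_0\ne0$, then $0$ is an eigenvalue of $T_\infty$.

*Proof.* Omit the index $p$ and write $\xi=t\zeta$. Since $w>1$, we have $t=o(\|U\|)$, and thus $g=O(t)=o(\|U\|)$.

By (4), $\sigma(\nabla_UE)\le(1+\|T\|)\sigma(\Gamma_\ell)$. Since $T$ is bounded, (6) and Lemma 1 imply that $\sigma(\Gamma_\ell)/t\to\infty$. The first equation in (3) gives $\|\lambda\|=O(\|U\|)/\sigma(\Gamma_\ell)$. Hence,

$$t\|\Gamma_\ell^+\|\to0,\qquad t\|\lambda\|=o(\|U\|).\tag{8}$$

The maps $\Phi_\ell$ and $\nabla_\xi E$ are continuously differentiable, and both equal $A_0^N$ at the origin. Therefore,

$$d\triangleq(\Phi_\ell-\nabla_\xi E)\xi=O(t\|U\|).\tag{9}$$

These estimates hold along every fixed-point sequence along $\zeta$ with bounded $T$.

To prove (i), take $V_p$ from Lemma 2 and pass to a subsequence on which $\alpha_p\to\alpha\in[0,1/w]$. Equations (4) and (6) give $\Gamma_\ell(I-T)V=-\nabla_\xi E\,\xi$, whereas (2) gives $\Gamma_\ell U=-\Phi_\ell\xi$. Subtracting and multiplying by $\lambda^{\rm T}$ yields

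$$(\mathcal HU+g)^{\rm T}\big((I-T)V-U\big)=\lambda^{\rm T}d=o(\|U\|^2).$$

Dividing by $\|U\|^2$ and taking the limit gives

$$\alpha\,e^{\rm T}\mathcal H_0(I-T_\infty)e=e^{\rm T}\mathcal H_0e.$$

Thus $\alpha>0$, and $1-1/\alpha\le1-w$ proves (i).

To prove (ii), note that the tuples $(t,U,U/\|U\|,T)$ at small fixed points along $\zeta$ form a definable set. By (D4), there is a curve of fixed points $U(t)\to0$ with the same limits $e$ and $T_\infty$. Let a dot denote the derivative with respect to $\xi$ in the direction $\xi$, with $U$ held fixed. Differentiating $U(t)=\mathcal M(t\zeta,U(t))$ gives

$$(I-T)\,tU'(t)=\dot{\mathcal M}.\tag{10}$$

We claim that $D\triangleq\dot{\mathcal M}-U$ is $o(\|U\|)$. By (2) and (4), $\Gamma_\ell D=d$. Differentiating the first equation in (3) and subtracting that equation gives

$$\mathcal HD-\Gamma_\ell^{\rm T}(\dot\lambda-\lambda)=a,\qquad a\triangleq g-\dot g-\dot{\mathcal H}U+\dot\Gamma_\ell^{\rm T}\lambda.\tag{11}$$

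Each of $g$, $\dot g$, $\dot{\mathcal H}$, and $\dot\Gamma_\ell$ is $O(t)$, so (8) implies that $a=o(\|U\|)$. Write $D=\Gamma_\ell^+d+D_0$, where $\Gamma_\ell D_0=0$. By (8) and (9), $\Gamma_\ell^+d=o(\|U\|)$. Multiplying (11) by $D_0^{\rm T}$ gives

$$\lambda_{\min}(\mathcal R)\|D_0\|\le\|a\|+\|\mathcal H\|\,\|\Gamma_\ell^+d\|=o(\|U\|),$$

which proves the claim. Now (7) and (10) give $\alpha(I-T_\infty)e=e$ with $0<\alpha\le1/w$. This proves (ii).

Finally, $\nabla_UE(0,0)=\Gamma_\ell(0,0)$, so the limit of (4) is $\Gamma_\ell(0,0)T_\infty=0$. The last block of $\Gamma_\ell(0,0)$ is $B_0$, which proves (iii). ∎

**Corollary 1.** Assume (A1), and suppose that $(A_0,B_0)$ is not controllable. For almost every $\zeta$, every fixed-point sequence along $\zeta$ satisfies $\liminf_p\|T_p\|_{\mathcal H_0}\ge1$, whatever the factorization and weightings. For analytic factorizations, the same bound holds in every induced norm.

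*Proof.* The matrix $\nabla G(0)=-A_0^{-N}\Gamma_\ell(0,0)$ has a left null vector $c\ne0$. Along a steering sequence, $t\,c^{\rm T}\zeta=c^{\rm T}G(U)=O(\|U\|^2)$. Thus every $\zeta$ with $c^{\rm T}\zeta\ne0$ has order at least $2$. If the lower limit is finite, apply Theorem 1 to a subsequence that attains it and along which $T_p$ and $U_p/\|U_p\|$ converge. ∎

By contrast, if the linearization is controllable in $N$ steps, then $\mathcal M(\xi,U)=K(\xi,U)\xi$ with $K$ continuously differentiable near the origin. Hence $T=O(\|\xi\|)$, as in [1].

**Remark 1.** The rank condition excludes no small contractive fixed points along $\zeta\notin\mathcal N$. Suppose that $U$ solves its own frozen program, and that the programs frozen at all nearby $U'$ have solutions within $O(\|U'-U\|)$ of $U$. If $y^{\rm T}\Gamma_\ell(\xi,U)=0$, then the constraint in (3) gives $y^{\rm T}E(\xi,U')=O(\|U'-U\|^2)$. Thus $y^{\rm T}\nabla_UE=0$, and Lemma 1 forces $y=0$ when $(t,U)$ is small.

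### 5.3 Weighted Factorization

We next construct fixed points that attain the eigenvalue $1-w$. Assume (A2), and define

$$W\triangleq{\rm diag}(w_1,\dots,w_n),\qquad\Delta_\epsilon\triangleq{\rm diag}(\epsilon^{w_1},\dots,\epsilon^{w_n}),\qquad f^\epsilon(z,u)\triangleq\Delta_\epsilon^{-1}\tilde f(\Delta_\epsilon z,\epsilon u).$$

The map $f^\epsilon$ extends analytically to $\epsilon=0$. Its limit $\hat f\triangleq f^0$ is polynomial and satisfies

$$\hat f(\Delta_sz,su)=\Delta_s\hat f(z,u),\qquad \hat f(z+y,u)=\hat f(z,u)+y\quad\text{if }Wy=wy.\tag{12}$$

The second identity holds because variables of weight $w$ can occur only in linear monomials and $A_0=I$.

The rescaled anchor $\xi^\epsilon\triangleq\Delta_\epsilon^{-1}\phi(\epsilon^w\zeta)$ is also analytic in $\epsilon$. Its limit $\hat\zeta$ is the weight-$w$ part of $\nabla\phi(0)\zeta$, which is nonzero for almost every $\zeta$. The terminal state of $f^\epsilon$ from $\xi^\epsilon$ under $V$ is

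$$E^\epsilon(V)=\Delta_\epsilon^{-1}\phi\big(E(\epsilon^w\zeta,\epsilon V)\big).$$

Let $\hat E\triangleq E^0$. By (12), $\hat E(sV)=\hat\zeta+\Delta_s(\hat E(V)-\hat\zeta)$. In particular,

$$\hat E(0)=\hat\zeta,\qquad \nabla\hat E(V)V=-w\hat\zeta\quad\text{if }\hat E(V)=0.\tag{13}$$

**Lemma 3.** Assume (A2). If $\hat\zeta\ne0$, then $\zeta$ has order at least $w$.

*Proof.* Otherwise, some steering sequence satisfies $U_p/\epsilon_p\to0$, where $\epsilon_p\triangleq t_p^{1/w}$. Then $0=E^{\epsilon_p}(U_p/\epsilon_p)\to\hat\zeta$, which is a contradiction. ∎

A standard factorization is obtained by integrating the Jacobian along straight lines; see [7]. We integrate along the dilation curves instead, and define

$$\tilde A(z,u)\triangleq\int_0^1\nabla_z\tilde f(\Delta_sz,su)\,W\Delta_s\,\frac{ds}{s},\qquad\tilde B(z,u)\triangleq\int_0^1\nabla_u\tilde f(\Delta_sz,su)\,ds.\tag{14}$$

These maps are analytic, and integrating $\frac d{ds}\tilde f(\Delta_sz,su)$ shows that they factor $\tilde f$. To return to the original coordinates, write $\phi(x)=C(x)x$ with $C(x)\triangleq\int_0^1\nabla\phi(sx)\,ds$. The *weighted factorization* of $f$ is

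$$A(x,u)\triangleq C(f(x,u))^{-1}\tilde A(\phi(x),u)C(x),\qquad B(x,u)\triangleq C(f(x,u))^{-1}\tilde B(\phi(x),u).\tag{15}$$

Differentiating the first identity in (12) and using $\int_0^1\Delta_s\,ds/s=W^{-1}$ shows that (14), applied to $\hat f$, gives

$$\hat A=W^{-1}(\nabla_z\hat f)W,\qquad\hat B=W^{-1}\nabla_u\hat f.\tag{16}$$

Call $V_\star$ a *nondegenerate maneuver* if it satisfies the usual regularity and second-order sufficient conditions for minimizing $\frac12V^{\rm T}\mathcal H_0V$ subject to $\hat E(V)=0$. Explicitly:

- $\hat E(V_\star)=0$ and $\nabla\hat E(V_\star)$ has rank $n$;
- $\mathcal H_0V_\star=\nabla\hat E(V_\star)^{\rm T}\mu$ for some $\mu$;
- $L\triangleq\mathcal H_0-\nabla^2(\mu^{\rm T}\hat E)(V_\star)$ is positive definite on $\mathcal K\triangleq\ker\nabla\hat E(V_\star)$.

Let $\nu_1,\dots,\nu_{mN-n}>0$ be the eigenvalues of the form $L$ relative to the form $\mathcal H_0$ on $\mathcal K$.

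**Proposition 1.** Assume (A2), use the weighted factorization, let $\hat\zeta\ne0$, and let $V_\star$ be a nondegenerate maneuver. Then the following statements hold:

(i) For all small $t>0$, the anchor $t\zeta$ has a fixed point $U_\star(t)=t^{1/w}V_\star+O(t^{2/w})$. Its Jacobian converges to a matrix $T_\infty$, and the eigenvalues of $I-T_\infty$ are $w_1,\dots,w_n,\nu_1,\dots,\nu_{mN-n}$.

(ii) Suppose that $(1-\theta)I+\theta T_\infty$ has spectral radius less than $\gamma<1$. Then there are a norm and $r>0$, independent of $t$, such that $\mathcal M_\theta(t\zeta,\cdot)$ is a $\gamma$-contraction of the ball of radius $rt^{1/w}$ about $U_\star(t)$ for all small $t$.

(iii) The cost of $U_\star(t)$ is $1+O(t^{2/w})$ times the cost of a strict local minimizer of (1).

*Proof.* Let $t=\epsilon^w$ and $\mathcal M^\epsilon(V)\triangleq\epsilon^{-1}\mathcal M(\epsilon^w\zeta,\epsilon V)$. The factors $C$ in (15) telescope along the rollout, so the frozen terminal constraint is the same in both coordinate systems. Moreover, (14) applied to $f^\epsilon$ gives the pair $(\Delta_\epsilon^{-1}\tilde A\Delta_\epsilon,\ \epsilon\Delta_\epsilon^{-1}\tilde B)$, evaluated at $(\Delta_\epsilon z,\epsilon u)$.

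Let $\Gamma^\epsilon(V)$ be the frozen terminal input matrix of this pair. Then $\mathcal M^\epsilon(V)$ minimizes

$$\tfrac12Z^{\rm T}\mathcal HZ+\epsilon^{-1}g^{\rm T}Z\quad\text{subject to}\quad\Gamma^\epsilon(V)(V-Z)=E^\epsilon(V).$$

The data are analytic in $(\epsilon,V)$, and $\epsilon^{-1}g=O(\epsilon^{w-1})$. By (16), $\Gamma^0=W^{-1}\nabla\hat E$, which has full rank at $V_\star$. Thus $\mathcal M^\epsilon$ is analytic near $(0,V_\star)$, and $\mathcal M^0$ is characterized by

$$\mathcal H_0\mathcal M^0(V)=\nabla\hat E(V)^{\rm T}\mu(V),\qquad\nabla\hat E(V)\big(V-\mathcal M^0(V)\big)=W\hat E(V).$$

Hence $\mathcal M^0(V_\star)=V_\star$ and $\mu(V_\star)=\mu$. With $T_\infty\triangleq\nabla\mathcal M^0(V_\star)$, differentiation gives

$$\nabla\hat E\,(I-T_\infty)=W\nabla\hat E,\qquad\mathcal H_0(I-T_\infty)=L-\nabla\hat E^{\rm T}\nabla\mu.$$

The first identity shows that $\mathcal K$ is invariant under $I-T_\infty$ and that the induced map on the quotient is similar to $W$. The second shows that the restriction to $\mathcal K$ has eigenvalues $\nu_j$. In particular, $I-T_\infty$ is nonsingular. The implicit function theorem gives a fixed point $V_\star+O(\epsilon)$ of $\mathcal M^\epsilon$. Scalar rescaling leaves the Jacobian unchanged, which proves (i).

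For (ii), choose a norm in which $(1-\theta)I+\theta T_\infty$ has induced norm less than $\gamma$. This bound persists for $(\epsilon,V)$ near $(0,V_\star)$, and the mean value inequality applies.

For (iii), the rescaled cost $\epsilon^{-2}J(\epsilon^w\zeta,\epsilon V)$ is analytic and equals $\frac12V^{\rm T}\mathcal H_0V$ at $\epsilon=0$. Nondegeneracy and the implicit function theorem give a strict local minimizer $V_\star+O(\epsilon)$ subject to $E^\epsilon=0$. This minimizer and the fixed point are both feasible and differ by $O(\epsilon)$. The Lagrangian is stationary at the minimizer, so their rescaled costs differ by $O(\epsilon^2)$. The limiting cost is positive because $V_\star\ne0$ by (13). ∎

### 5.4 Construction of the Weightings

For driftless plants, nondegenerate maneuvers need not be assumed. We construct them so that every $\nu_j$ is close to $1$.

**Lemma 4.** Assume (A3). Then $m\ge2$, $B_0$ has rank $m$, and (A2) holds with $w_1=\dots=w_m=1<w_{m+1}$. Furthermore, there is $N_0$ such that, for every $N'\ge N_0$, the plant $\hat f$ can steer any state to any other in $N'$ steps.

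*Proof.* We have $A_0=I$, and $B_0$ is the sampling period times $[\,b_1(0)\ \cdots\ b_m(0)\,]$. Since $w\ge2$, there are at least two fields.

We use the theorem on privileged coordinates and nilpotent approximation [15], [16, Ch. 2]. It provides analytic coordinates with the stated weights in which each monomial of the $r$th component of $b_s$ has weighted degree at least $w_r-1$. The monomials of degree exactly $w_r-1$ form fields $\hat b_s$ that are bracket generating on $\mathbb R^n$. Linear combinations of these fields are triangular, and hence complete.

The map $f^\epsilon$ is the sampled flow of the fields $\epsilon\Delta_\epsilon^{-1}b_s\circ\Delta_\epsilon$, which converge to $\hat b_s$. It therefore converges as $\epsilon\to0$. This gives (A2) and identifies $\hat f$ as the sampled flow of the $\hat b_s$.

By the Chow–Rashevskii theorem, every state is reachable from the origin under $\hat f$ in finitely many steps. Each finite-step reachable set is a countable union of compact sets. By Baire's theorem, the set reachable in some number $N_1\ge1$ of steps has an interior point.

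The inverse of $\hat f(\cdot,u)$ is $\hat f(\cdot,-u)$. Reversing a path to that interior point shows that a neighborhood of the origin is reachable in $2N_1$ steps. By (12), all of $\mathbb R^n$ is reachable in $2N_1$ steps. Reversing paths and appending zero controls shows that $N_0=4N_1$ suffices. ∎

**Proposition 2.** Assume (A3), and let $\ell\ge\ell_0\triangleq2N_0+1$, $\hat\zeta\ne0$, and $\delta\in(0,1)$. Then there are positive-definite weightings $Q_j,R_j$ and a nondegenerate maneuver such that $|\nu_j-1|<\delta$ for all $j$.

*Proof.* For $V=(v_1,\dots,v_N)$, write $s_j\triangleq v_1+\dots+v_{j-1}$. By Lemma 4, the first $m$ coordinates of $\hat f$ integrate the control through a nonsingular constant matrix, and those coordinates of $\hat\zeta$ vanish. Thus $\hat E(V)=0$ implies that $s_{N+1}=0$.

We first find a solution $V_\star$ of $\hat E=0$ at which $\nabla\hat E$ has rank $n$ and

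$$s_j\text{ and }s_{j+1}\text{ are linearly independent for }2\le j\le N-1.\tag{17}$$

Split $V=(V^a,V^b)$, where $V^a$ contains the first $N_0$ controls. Let $F_a(V^a)$ be the state reached from $\hat\zeta$ under $V^a$, and let $F_b(V^b)$ be the state that $V^b$ steers to the origin. Both maps are polynomial and, by Lemma 4, onto.

Restrict $V^a$ by requiring (17) for $2\le j\le N_0$. Restrict $V^b$ by requiring that $\nabla F_b$ have rank $n$ and that the sums $v_j+\dots+v_N$ and $v_{j+1}+\dots+v_N$ be independent for $N_0<j<N$. Since $m\ge2$, and by Sard's theorem, each restriction removes a proper algebraic subset.

The two restricted images are therefore dense semialgebraic sets. Each contains an open dense set, so they intersect. A common point gives a solution $V_\star$ at which $\nabla_{V^b}\hat E$, a nonsingular matrix times $\nabla F_b$, has rank $n$. Since $s_j=-(v_j+\dots+v_N)$, condition (17) holds. In particular, $v_1,\dots,v_N$ and $s_2,\dots,s_N$ are nonzero.

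Next, let $\pi_j$ and $\pi_j'$ be the orthogonal projectors onto $v_j^\perp$ and $s_j^\perp$. For $D=(d_1,\dots,d_N)$, write $c_j\triangleq d_1+\dots+d_{j-1}$. We claim that

$$D\mapsto(\pi_1d_1,\dots,\pi_Nd_N,\ \pi_2'c_2,\dots,\pi_N'c_N)\tag{18}$$

is injective on $\mathcal K$. If $D\in\mathcal K$ is mapped to zero, then $c_{N+1}=0$ and $c_j=a_js_j$ for scalars $a_2,\dots,a_N$. For $2\le j\le N-1$, the vector $a_{j+1}s_{j+1}-a_js_j$ is a multiple of $s_{j+1}-s_j$. By (17), all $a_j$ are equal, so $D$ is a multiple of $V_\star$. Since $V_\star\notin\mathcal K$ by (13), it follows that $D=0$.

Every linear functional on $\mathcal K$ therefore factors through (18). Hence there are $y_j\perp v_j$ and $y_j'\perp s_j$ such that

$$\sum_{j=1}^Nd_j^{\rm T}(v_j+y_j)+\sum_{j=2}^Nc_j^{\rm T}(s_j+y_j')=0\qquad\text{for all }D\in\mathcal K.\tag{19}$$

For $\kappa>0$, define

$$R_j\triangleq I+\frac{y_jv_j^{\rm T}+v_jy_j^{\rm T}}{\|v_j\|^2}+\kappa\pi_j,\qquad \bar Q_j\triangleq I+\frac{y_j's_j^{\rm T}+s_j(y_j')^{\rm T}}{\|s_j\|^2}+\kappa\pi_j'.$$

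By the Schur complement test, these matrices are positive definite for large $\kappa$. They satisfy $R_jv_j=v_j+y_j$ and $\bar Q_js_j=s_j+y_j'$. Set $Q_1\triangleq I$ and, for $j\ge2$,

$$Q_j\triangleq(B_0^+)^{\rm T}\bar Q_jB_0^++I-B_0B_0^+\succ0.$$

Since the $j$th block of $\Gamma(0,0)D$ is $B_0c_j$,

$$D^{\rm T}\mathcal H_0D=\sum_{j=1}^Nd_j^{\rm T}R_jd_j+\sum_{j=2}^Nc_j^{\rm T}\bar Q_jc_j.$$

Thus $\mathcal H_0V_\star$ is independent of $\kappa$ and, by (19), orthogonal to $\mathcal K$. The multiplier $\mu$ therefore exists and is independent of $\kappa$, as is $L-\mathcal H_0$. By injectivity of (18), the smallest eigenvalue of $\mathcal H_0$ on $\mathcal K$ tends to infinity with $\kappa$. Hence every $\nu_j$ tends to $1$, and a large $\kappa$ gives the result. ∎

### 5.5 Exact Contraction Factor

**Theorem 2.** Assume (A3), and let $\ell\ge2$. For almost every $\zeta\in\mathbb R^n$ and every $\theta\in(0,1]$,

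$$\gamma_\star(\theta,\zeta)\ge\max\{1-\theta,\ \theta w-1\},\tag{20}$$

and equality holds if $\ell\ge\ell_0$.

Furthermore, let $\ell\ge\ell_0$ and $\theta<2/w$, and let $\gamma<1$ exceed the right-hand side of (20). Then the weighted factorization, with suitable positive-definite stage weightings depending on $\hat\zeta$ and $\gamma$, has fixed points $U_\star(t)\to0$ with the contraction and cost properties in (ii) and (iii) of Proposition 1.

*Proof.* Let $\zeta\notin\mathcal N$ and $\hat\zeta\ne0$. By Lemmas 3 and 4, $\zeta$ has order at least $w$ and $B_0\ne0$.

If a lower limit in (5) is finite, choose a subsequence that attains it and along which $T_p$ and $U_p/\|U_p\|$ converge. By Theorem 1, $(1-\theta)I+\theta T_\infty$ has the eigenvalue $1-\theta$ and a real eigenvalue at most $1-\theta w$. Every induced norm dominates the spectral radius, which proves (20).

For $\ell\ge\ell_0$, Propositions 1 and 2 provide fixed points whose limiting relaxed Jacobian has eigenvalues $1-\theta w_r$ and $1-\theta\nu_j$. Since $1\le w_r\le w$ and $|\nu_j-1|<\delta$, its spectral radius exceeds the right-hand side of (20) by at most $\delta$. The spectral radius is the infimum of the induced norms, and $\delta$ is arbitrary, so equality holds. The last statement follows from Proposition 1. ∎

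In particular, for $\ell\ge\ell_0$, the unrelaxed algorithm has $\gamma_\star=w-1$. The best relaxation is $\theta=2/(w+1)$, for which $\gamma_\star=(w-1)/(w+1)$.

**Remark 2.** If $\theta w>2$, the same argument excludes every local estimate of the form $\|\mathcal M_\theta^i(U)-U_p\|\le c\|U-U_p\|$ with $c$ independent of the iteration count $i$ and of $p$. Such an estimate would make the limiting relaxed Jacobian power bounded, although it has an eigenvalue less than $-1$.

### 5.6 Finite Terminal Penalties

We now remove all constraints and take $P\succ0$. The iteration map is then $\mathcal M=-\mathcal H^{-1}g$, as in [1, Sec. 6.3], and no rank condition is needed.

**Theorem 3.** Assume (A2) with $\phi$ the identity and $f=\hat f$. Let $\xi\ne0$ satisfy $W\xi=w\xi$, and suppose that $P$ and all $Q_j$ commute with $W$. Consider any globally defined factorization satisfying $A(x,u)\xi=\xi$ for all $(x,u)$. If $U$ is a fixed point of the penalized iteration and $\|T\|_{\mathcal H}\le1$ there, then

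$$J(\xi,U)\ge\left(\frac{w-2}{2(w-1)}\right)^2J(\xi,0).\tag{21}$$

The weighted factorization satisfies $A(x,u)\xi=\xi$, and for it (21) holds whenever $T$ has spectral radius at most $1$.

*Proof.* The case $U=0$ is immediate, so let $U\ne0$. Put $\mathcal W\triangleq{\rm diag}(W,\dots,W)$, $F\triangleq(\xi,\dots,\xi)$, and $Y\triangleq\Gamma U$. Then $\Phi\xi=F$ identically in $U$, and thus $X=F+Y$. By (12), $(\nabla_UX)U=\mathcal WY$.

Let $\Gamma'$ be the derivative of $\Gamma$ with respect to $U$ in a direction $D$. Differentiating $\mathcal R\mathcal M+\Gamma^{\rm T}\mathcal Q(F+\Gamma\mathcal M)=0$ and $X=F+\Gamma U$ at the fixed point gives

$$\mathcal HTD=-(\Gamma')^{\rm T}\mathcal QX-\Gamma^{\rm T}\mathcal Q\,\Gamma'U,\qquad\Gamma'U=(\nabla_UX-\Gamma)D.\tag{22}$$

Taking $D=U$ and multiplying by $U^{\rm T}$ yields

$$U^{\rm T}\mathcal HTU=-(F+2Y)^{\rm T}\mathcal Q(\mathcal W-I)Y.\tag{23}$$

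Let $\beta\triangleq F^{\rm T}\mathcal QF=2J(\xi,0)>0$ and $\eta\triangleq-F^{\rm T}\mathcal QY/\beta$. The fixed-point equation gives $U^{\rm T}\mathcal HU=\eta\beta$, so $\eta>0$.

Let $Y_w$ be the weight-$w$ part of $Y$. Since $\mathcal Q$ commutes with $\mathcal W\succeq I$ and $\mathcal WF=wF$, the Cauchy–Schwarz inequality gives

$$Y^{\rm T}\mathcal Q(\mathcal W-I)Y\ge(w-1)Y_w^{\rm T}\mathcal QY_w\ge(w-1)\eta^2\beta.$$

Substituting into (23) and using $\|T\|_{\mathcal H}\le1$ yields

$$-1\le\frac{U^{\rm T}\mathcal HTU}{U^{\rm T}\mathcal HU}\le(w-1)(1-2\eta).$$

Hence $1-\eta\ge(w-2)/(2(w-1))$. A second application of the Cauchy–Schwarz inequality gives $2J(\xi,U)\ge X^{\rm T}\mathcal QX\ge(1-\eta)^2\beta$, which proves (21).

For the weighted factorization, (12) and (16) give $A\xi=\xi$ and $\Gamma=\mathcal W^{-1}\nabla_UX$. Then (22) becomes

$$\mathcal HT=-\sum_r(\mathcal W^{-1}\mathcal QX)_{(r)}\nabla_U^2X_{(r)}-\Gamma^{\rm T}\mathcal Q(\mathcal W-I)\Gamma.$$

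This matrix is symmetric, so $\|T\|_{\mathcal H}$ equals the spectral radius of $T$. ∎

For $w=3$, the fraction in (21) is $1/16$, for every horizon and every size of the offset. If $\xi$ can be steered to the origin in $N$ steps, then the optimal cost remains bounded as $P$ is scaled up, whereas the right-hand side of (21) diverges.

## 6. Examples

**Example 1.** *Nonholonomic integrator.* The plant in [1, Sec. 8.3] has $w=2$. Its Euler discretization is exact, because $x_{(1)}u_{(2)}-x_{(2)}u_{(1)}$ is constant under a constant control. The saturation factor used there is the identity near the origin, so Theorem 2 applies.

Under the terminal equality constraint and along almost every ray, no analytic factorization gives the unrelaxed iteration a contraction factor bounded below $1$ as the maneuver shrinks. For long horizons, $\theta=2/3$ permits any factor greater than $1/3$. This does not conflict with the simulation in [1], which uses a fixed finite penalty and a large initial offset. ◇

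**Example 2.** *Parallel parking of a car.* Let the state consist of the longitudinal position, steering angle, heading, and lateral position. Let the control $(v,\omega)$ consist of the speed and steering rate. With unit wheelbase and sampling period, the Euler model is

$$f(x,u)=x+\big(v\cos x_{(3)},\ \omega,\ v\tan x_{(2)},\ v\sin x_{(3)}\big).$$

It satisfies (A2) with weights $(1,1,2,3)$ and $\hat f=x+(v,\omega,x_{(2)}v,x_{(3)}v)$. By Theorem 1 and Lemma 3, (20) holds with $w=3$ for every horizon and almost every $\zeta$.

The bound is attained with $\ell=4$, $Q_j=0$, and $R_j=I$. Scale $\zeta$ so that $\hat\zeta=(0,0,0,\pm1)$. The equation $\hat E=0$ is then equivalent to

$$v_1+v_2+v_3=0,\qquad v_2v_3\ne0,\qquad(\omega_1,\omega_2,\omega_3)=\mp\frac{(v_3,v_1,v_2)}{v_2v_3^2}.$$

Write $(v_1,v_2,v_3)=r\,a(\varphi)$, where $a$ traverses the unit circle of the plane $v_1+v_2+v_3=0$ at unit speed, and let $h\triangleq a_{(2)}a_{(3)}^2$. The cost is $\frac12r^2+\frac12r^{-4}h^{-2}$. It is minimized where $|h|$ is maximal and $r^2=2\|\omega\|^2$.

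At a minimizer, in the coordinates $(\ln r,\varphi)$, the induced metric is $\|\omega\|^2{\rm diag}(6,3)$ and the Hessian is $\|\omega\|^2{\rm diag}(12,-h''/h)$. Hence $\nu_1=2$ and $\nu_2=-h''/(3h)$. Since $a''=-a$ and $h'=0$,

$$-h''/h=3+(a_{(2)}'/a_{(2)})^2+2(a_{(3)}'/a_{(3)})^2\ge3.$$

Bernstein's inequality for the cubic trigonometric polynomial $h$ gives $|h''|\le9\max|h|$, so $\nu_2\le3$.

By Proposition 1, the spectrum of $I-T_\infty$ lies in $[1,3]$ and contains both endpoints. For small $t$, this fixed point is unstable under the unrelaxed iteration, with limiting eigenvalue $-2$. With $\theta=1/2$, the iteration contracts with any factor greater than $1/2$. ◇

**Example 3.** *Stability without uniformity.* The assumption in Theorem 1 that the Jacobians have a finite limit cannot be dropped in favor of a bound on their spectral radii. Consider $f=x+u_{(1)}^2u_{(2)}$, for which both directions have order at least $3$. Let $\ell=2$, $R_1=I$, $A=1$, and

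$$B=\big[\,su_{(2)}\quad u_{(1)}^2-su_{(1)}\,\big],\qquad s\triangleq u_{(1)}+0.3u_{(1)}^5-1.3u_{(1)}^2u_{(2)}.$$

Then $\mathcal M=-\xi B^{\rm T}/\|B\|^2$. With $\xi=-\epsilon^5$ and $u=(\epsilon a,\epsilon^3b)$, the iteration is analytic near $(\epsilon,a,b)=(0,1,1)$. At $\epsilon=0$, it is

$$(a,b)\mapsto\Big(\frac1{ab},\ \frac{1.3a}{b}-\frac{0.3a^4}{b^2}\Big).$$

The Jacobian at the fixed point $(1,1)$ has rows $(-1,-1)$ and $(0.1,-0.7)$, so both eigenvalues have modulus $\sqrt{0.8}$. An attracting fixed point therefore exists for every small $\epsilon>0$. In the original variables, however, an entry of $T$ grows like $\epsilon^{-2}$. The maneuver also has size $|\xi|^{1/5}$ instead of the optimal $|\xi|^{1/3}$. ◇

## 7. Conclusions

For sampled analytic driftless plants with independent input fields, under a terminal equality constraint and a sufficiently long horizon, the best contraction factor of the iSCD iteration for small maneuvers depends only on the degree of nonholonomy and the relaxation. Along almost every ray, it equals $\max\{1-\theta,\theta w-1\}$. Without relaxation, one Lie bracket already removes the contraction margin, and brackets of length three or more force expansion. No analytic factorization avoids this. Relaxation with $\theta<2/w$, combined with the weighted factorization and suitable weightings, restores contraction.

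The results concern a single control update with coefficients frozen along the nonlinear rollout. Theorems 1 and 2 do not address fixed points that remain large as the state tends to zero, and the convergence established here is local. Closed-loop stability of the relaxed algorithm, and weightings that serve all directions at once for general plants, are not treated.

## References

1. M. Kamaldar. Iterative state- and control-dependent model predictive control: A Jacobian-free formulation for constrained nonlinear systems. arXiv:2608.15322, 2026.
2. M. Kamaldar and D. S. Bernstein. Output-feedback nonlinear model predictive control with iterative state- and control-dependent coefficients. arXiv:2309.11589, 2023.
3. T. Çimen and S. P. Banks. Global optimal feedback control for general nonlinear systems with nonquadratic performance criteria. *Sys. Contr. Lett.*, 53(5):327–346, 2004.
4. P. S. G. Cisneros, S. Voss, and H. Werner. Efficient nonlinear model predictive control via quasi-LPV representation. In *Proc. Conf. Dec. Contr.*, 2016.
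5. C. Hespe and H. Werner. Convergence properties of fast quasi-LPV model predictive control. In *Proc. Conf. Dec. Contr.*, pages 3869–3874, 2021.
6. D. S. Karachalios and H. S. Abbas. Efficient nonlinear MPC by leveraging LPV embedding and sequential quadratic programming. arXiv:2403.19195, 2024.
7. K. Floch, A. Lahr, R. Tóth, and M. N. Zeilinger. Unifying sequential quadratic programming and linear-parameter-varying algorithms for real-time model predictive control. arXiv:2511.09106, 2025.
8. R. A. Alhazmi, S. A. U. Islam, and D. S. Bernstein. Application of root-finding methods to iterative model predictive control of pseudo-linear systems. In *Proc. Amer. Contr. Conf.*, 2025.
9. M. A. Müller and K. Worthmann. Quadratic costs do not always work in MPC. *Automatica*, 82:269–277, 2017.
10. J.-M. Coron, L. Grüne, and K. Worthmann. Model predictive control, cost controllability, and homogeneity. *SIAM J. Contr. Optim.*, 58(5):2979–2996, 2020.
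11. M. Rosenfelder, H. Ebel, J. Krauspenhaar, and P. Eberhard. Model predictive control of non-holonomic vehicles: Beyond differential-drive. arXiv:2205.11400, 2022.
12. D. E. Pelinovsky and Y. A. Stepanyants. Convergence of Petviashvili's iteration method for numerical approximation of stationary solutions of nonlinear wave equations. *SIAM J. Numer. Anal.*, 42(3):1110–1127, 2004.
13. Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
14. L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84(2):497–540, 1996.
15. A. Bellaïche. The tangent space in sub-Riemannian geometry. In *Sub-Riemannian Geometry*, pages 1–78. Birkhäuser, 1996.
16. F. Jean. *Control of Nonholonomic Systems: From Sub-Riemannian Geometry to Motion Planning*. Springer, 2014.
17. W. R. Mann. Mean value methods in iteration. *Proc. Amer. Math. Soc.*, 4:506–510, 1953.
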